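# Square-Root Regret by Single Observation Search for Tame Discrete and Continuous Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

General methods for noisy global optimization have guarantees that deteriorate with the dimension, and they spend many observations on poor designs. We construct a search with one observation per sampled point whose expected total excess cost after $n$ observations is $O(\sqrt n)$ for every continuous semialgebraic objective on a mixed discrete-continuous domain. This order is optimal. The same algorithm has excess cost $n^{1/2+o(1)}$ for every Hölder continuous objective definable in an o-minimal structure, and for many discontinuous ones. The plain average of all observations therefore estimates the global optimal value at the Monte Carlo rate, or nearly so, in every dimension.

*Keywords:* Simulation optimization, adaptive search, regret, martingale processes, o-minimal structures

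## 1. Introduction

When a system can only be simulated, every observation must help both to find good designs and to measure them. We study the problem

$$f^*=\inf_{x\in S}f(x),\qquad f(x)=\mathbb E[g(x,\xi)], \tag{1}$$

where $S\subset\mathbb R^d$ is a finite union of compact convex sets, so that real and integer variables may both occur. At iteration $n$ an algorithm chooses $X_n\in S$ and sees $Y_n=g(X_n,\xi_n)$, where $\xi_n$ is a fresh, unobserved copy of $\xi$. Its *regret* is

$$R_n=\sum_{k=1}^n\big(f(X_k)-f^*\big).$$

Small regret controls both estimation and optimization. Let $\hat f_n^*$ be the average of $Y_1,\dots,Y_n$, and draw $x_n^*$ uniformly from $X_1,\dots,X_n$. The errors $Z_k=Y_k-f(X_k)$ are martingale differences. If their variances are at most $\sigma^2$, then

$$\mathbb E|\hat f_n^*-f^*|\le\frac{\mathbb ER_n}{n}+\frac{\sigma}{\sqrt n},\qquad \mathbb Ef(x_n^*)-f^*=\frac{\mathbb ER_n}{n}. \tag{2}$$

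Regret $O(\sqrt n)$ thus gives the same order of accuracy as simulating a known optimal design $n$ times. It also asks for more than accurate estimation: learning $f$ at rate $n^{-1/2}$ and then committing to a design guarantees only regret $O(n^{2/3})$.

Stochastic approximation [23] needs no replications, and it attains regret $O(\sqrt n)$ for smooth objectives with a single nondegenerate basin [9]. Kiatsupaibul, Smith and Zabinsky [13, 14] carried the single observation principle over to global optimization on continuous and mixed domains. They prove almost sure convergence without a rate. Their samplers keep a density bounded away from zero, so the regret is linear unless $f$ is constant. We ask whether a global method can match the efficiency of stochastic approximation on nonconvex, nondifferentiable problems.

For Lipschitz objectives it cannot, because the minimax regret has exponent $(d+1)/(d+2)$ [5, 16]. The exponent also depends on $d$ under finite smoothness [22] and for nonadaptive random search [7]. Zooming methods replace $d$ by a near-optimality dimension [4, 5, 16], but this can be close to $d-1$ for very simple functions. Square-root regret, up to logarithms, is known under convexity [2] and for finitely many optima with prescribed forms of polynomial growth [6]. It is also known for parametric models with small eluder dimension [24] or with growth conditions on the estimation loss [19].

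We replace these conditions by *tameness*, that is, definability in an o-minimal structure. Tame functions may have many local minima, kinks, cusps and thin curved valleys. Tameness has been used for approximation and passive learning [3, 15], and for sample average approximation [21]. To our knowledge it has not been used to bound regret.

Theorem 1 gives regret $n^{1/2+o(1)}$ for every bounded tame objective on which noiseless pure random search converges at some polynomial rate. Theorem 2 and Corollary 1 give regret $O(\sqrt n)$, with no logarithm, for every continuous semialgebraic objective and every finitely parametrized subanalytic model of continuous objectives. One algorithm does both, without knowing the degree, smoothness or noise level. Theorem 3 shows that $\sqrt n$ cannot be improved.

The constants depend on $f$. This is unavoidable, since a semialgebraic function can hide an arbitrarily narrow well. It also explains why our results are compatible with the impossibility of uniform adaptation shown in [20].

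## 2. Competing Search Algorithms

A *search* is a randomized rule that is given a horizon $T$ and chooses each point from its own past observations. Our algorithm lets countably many searches compete. Its index is related to the unequal bonuses of [17] and to regret balancing [1].

**Competing Single Observation Searches (CSOS)**

The input is a list of searches $\mathcal A_1,\mathcal A_2,\dots$.

**Step 0:** Set $J=1$.

**Step 1:** Begin an epoch of length $T=4^J$. For $1\le k,\ell\le J$, start an independent copy $(k,\ell)$ of $\mathcal A_k$ with horizon $T$. Give it the credit $b_{k\ell}=\sqrt T/(k\ell)^2$, and let it make one observation.

**Step 2:** If copy $(k,\ell)$ has made $m$ observations with sum $\Sigma$, its index is $(\Sigma-b_{k\ell})/m$. Let a copy with the smallest index make one more observation. Repeat until the epoch contains $T$ observations.

**Step 3:** Increase $J$ by one and return to Step 1.

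Our first family of searches imitates pure adaptive search [29], which samples uniformly from improving level sets. As in [10], the level sets are learned from data. We cover them by sets that can bend along a valley.

**Definition 1.** *A box of degree $r\ge1$ in $\mathbb R^d$ is a set $\Phi((0,1)^d)$, where*

$$\Phi_i(u)=P_i(u_1,\dots,u_{i-1})+a_iu_i,\qquad i=1,\dots,d,$$

*each $a_i$ is positive, and each $P_i$ is a polynomial of degree at most $r$. The box is rational if all coefficients are rational.*

We write $|\cdot|$ for volume. The map $\Phi$ is injective with constant Jacobian $a_1\cdots a_d$, which is therefore the volume of the box.

**Box Search**

The parameters are a convex piece $S_i$ of $S$, a degree $r$, and a rational $\eta>0$. If $S_i$ is a point, the search always observes there. Otherwise, identify $S_i$ by a similarity with a full-dimensional subset of $[0,1]^d$, where $d$ now denotes the dimension of $S_i$.

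**Step 0:** Set $N=\lceil T^\eta\rceil$ and $U=S_i$. In stage $j=0,1,\dots$, set $t=2^{-j}$ and perform $N$ rounds of Steps 1 to 3.

**Step 1:** Draw $N^2$ independent uniform *centers* from $U$.

**Step 2:** For $s=1,\frac12,\dots,t$ in turn, do the following. For each center not yet rejected, draw $N^4s^{-2}$ independent uniform points of $S_i$ within distance $2^{-T}$ of it. Observe once at each point and average the results. Reject the centers whose average exceeds the smallest of these averages by more than $2s$.

**Step 3:** Replace $U$ by the union of all rational boxes $B\subset S_i$ of degree $r$ that contain no rejected center and satisfy

$$|B\cap U|\ge|B|/2,\qquad |B|\ge|U|/N. \tag{3}$$

If there is no such box, keep $U$.

Half of a retained box may lie outside $U$. The search region can therefore travel as well as shrink.

## 3. Convergence Analysis

**Assumption 1:** The feasible set is $S=S_1\cup\dots\cup S_K$, where the $S_i$ are known nonempty compact convex sets.

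Let $\lambda_i$ be the uniform distribution on $S_i$ in its own dimension.

**Assumption 2:** For some $p>2$ and $\sigma>0$, we have $\mathbb E|g(x,\xi)-f(x)|^p\le\sigma^p$ for all $x\in S$.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$, called definable sets. It contains the semialgebraic sets and is closed under products, Boolean operations and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is *tame* if its graph is definable in some o-minimal structure. Examples include all functions built from arithmetic, comparisons, exponentials, logarithms, analytic functions restricted to compact cubes, and partial minimization [26].

**Assumption 3:** The function $f$ is bounded, and its restriction to each $S_i$ is tame.

**Assumption 4:** For some $i$ and some $c,A>0$, we have $\lambda_i\{f\le f^*+t\}\ge ct^A$ for $0<t\le1$.

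Hölder continuity implies Assumption 4, as one sees by contracting a piece $S_i$ toward a minimizer that it contains. Continuity itself is not required.

Put $H=\sup_S f-f^*$. Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $T$ or the level $t$.

We first show that one good search in the list is enough. Call a search *$\Gamma$-efficient* at horizon $T$ if, when it runs alone,

$$\mathbb P\big(R_m\le\Gamma(mT)^{1/4}\text{ for all }m\le T\big)\ge\tfrac34 .$$

**Lemma 1.** *Let $f$ be bounded and let Assumption 2 hold. If $\mathcal A_k$ is $\Gamma$-efficient at horizon $T=4^J$ and $J\ge k$, then the expected regret of CSOS in that epoch is at most $Ck^6(1+\Gamma^4)\sqrt T$. The constant $C$ depends only on $H$, $\sigma$ and $p$.*

*Proof.* Give each copy its own independent stream of random inputs. This leaves the law of the algorithm unchanged, by the optional skipping principle behind Theorem 3 of [14]. Each copy then has a trajectory of length $T$, of which CSOS uses an initial segment.

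For one copy and $1\le j\le J$, Kolmogorov's martingale inequality gives

$$\mathbb P\Big(\max_{m\le4^j}\sum_{i\le m}Z_i>4\sigma(4^{j-1}T)^{1/4}\Big)\le\frac{2^{j-J}}8 .$$

These probabilities sum to at most $1/4$. Put $\Gamma'=\Gamma+4\sigma$. Each copy of $\mathcal A_k$ therefore satisfies

$$\sum_{i\le m}(Y_i-f^*)\le\Gamma'(mT)^{1/4}\quad\text{for all }m\le T \tag{4}$$

with probability at least $1/2$, independently of the other copies.

Suppose that $(k,\ell)$ is the first copy satisfying (4). For $u\ge0$ and $b>0$ we have $u-b\le u^4/b^3$. Hence the index of this copy never exceeds $f^*+\Delta$, where

$$\Delta=\Gamma'^4T/b_{k\ell}^3=\Gamma'^4(k\ell)^6/\sqrt T .$$

Every copy selected in Step 2 therefore has index at most $f^*+\Delta$ when it is selected. Apply this to the last selection of each copy. The credits sum to less than $3\sqrt T$, so the observations of the whole epoch satisfy

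$$\sum_{n=1}^T(Y_n-f^*)\le3\sqrt T+T\Delta+J^2\Big(H+\max_{n\le T}|Z_n|\Big). \tag{5}$$

The last term accounts for the final observation of each of the $J^2$ copies. Its expectation is at most $J^2(H+\sigma T^{1/p})\le C\sqrt T$. The number $\ell$ has a geometric tail, so $T\Delta$ contributes at most $Ck^6\Gamma'^4\sqrt T$ in expectation.

With probability at most $2^{-J}=T^{-1/2}$, no copy satisfies (4). On that event we bound the left side of (5) by $TH+|\sum_nZ_n|$, which contributes at most $(H+\sigma)\sqrt T$. Finally, the left side of (5) has the same expectation as the regret of the epoch. □

Next we turn to the geometry of level sets. A *definable family* is the family of fibers of one definable set. We use the following standard facts [25], all of which hold uniformly in families.

- Sets described by first-order formulas in definable sets are definable. An element can be chosen definably from each nonempty member of a family.
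- The members of a family have a bounded number of connected components. We write $\kappa\ge1$ for such a bound.
- For each $r$, a definable function is $C^r$ on an open definable subset of full measure in its domain. In one variable it is piecewise continuous and monotone, with finitely many pieces.

Part (b) below is in the spirit of Yomdin–Gromov parametrization [28]. The proof of part (c) adapts the polynomial Jacobian argument of Katz and Rogers [12].

**Lemma 2.** *Let $L$ range over a definable family of subsets of $[0,1]^d$. The following statements hold with constants independent of $L$.*

*(a) For $\varrho>0$, the set $L^\varrho=\{x:x+[-\varrho,\varrho]^d\subset L\}$ satisfies $|L\setminus L^\varrho|\le C\varrho$. In particular, if $|L|>0$, then $L$ contains a cube of side $c|L|$.*

*(b) For each $\epsilon>0$ there is an $r$ such that every $L$ with $|L|>0$ contains a box of degree $r$ and volume at least $c|L|^{1+\epsilon}$.*

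*(c) For each $r$, the union of all boxes $B$ of degree $r$ with $|B\cap L|\ge|B|/4$ has volume at most $C|L|$.*

*Proof.* (a) Put $E_0=L$ and $E_i=\{x:x+[-\varrho,\varrho]e_i\subset E_{i-1}\}$. A line parallel to $e_i$ meets $E_{i-1}$ in at most $\kappa$ intervals, and each loses length at most $2\varrho$. Thus $|E_{i-1}\setminus E_i|\le2\kappa\varrho$, and $E_d=L^\varrho$.

(b) Consider first a definable family of functions $h:(0,1)^m\to[0,1]$. We claim that each $h$ is $C^{r+1}$ on some cube of side $c$, with all derivatives of order at most $r+1$ bounded there by $C$.

Part (a) supplies a cube of side $c$ on which $h$ is $C^{r+1}$. Suppose that $\psi$ is $h$ or a derivative of order at most $r$, and that $\psi$ is bounded by $C$ on the current cube. It has boundedly many monotone pieces on each coordinate line, so $\int|\partial_i\psi|\le C$. By Markov's inequality, $\partial_i\psi$ is bounded by a constant on half of the cube. By (a), it is bounded on a subcube of side $c$. Finitely many repetitions prove the claim.

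We now use induction on $d$. The case $d=1$ follows from (a). Let $L_w\subset[0,1]^{d-1}$ consist of the points over which the fiber of $L$ contains an open interval of length $w$. Then $|L|\le\kappa\int_0^1|L_w|\,dw$. With $w_0=|L|/(2\kappa)$, this gives $\int_{w_0}^1|L_w|\,dw\ge w_0$. Hence, for some $w$,

$$w|L_w|\ge\frac{w_0}{\log(1/w_0)}\ge c|L|^{1+\epsilon}.$$

By induction, $L_w$ contains a box $\Phi'((0,1)^{d-1})$ of some fixed degree $r$ and volume at least $c|L_w|^{1+\epsilon}$. We may assume $r\ge d/\epsilon$.

Choose definably the midpoint $h(u)$ of an interval of length $w$ in the fiber over $\Phi'(u)$. By the claim and Taylor's theorem, a polynomial $P$ of degree at most $r$ satisfies $|h-P|\le w/4$ on an open cube $Q$ of side $cw^{1/(r+1)}$. The set

$$\{(\Phi'(u),y):u\in Q,\ |y-P(u)|<w/4\}$$

is a box of degree $r$ inside $L$. Its volume is at least $c(w|L_w|)^{1+\epsilon}\ge c|L|^{(1+\epsilon)^2}$. Since $\epsilon$ is arbitrary, (b) follows.

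(c) Let $B=\Phi((0,1)^d)$ be such a box. The set $(0,1)^d\cap\Phi^{-1}(L)$ has volume at least $1/4$ and belongs to a fixed definable family. By (a), it contains a cube $u_0+[-\tau,\tau]^d$ with $\tau>0$ fixed. For $y=\Phi(u)\in B$, the curve $\gamma(s)=\Phi(u_0+s(u-u_0))$ has degree at most $r$ and satisfies

$$\gamma([0,\tau])\subset L,\qquad\gamma(1)=y. \tag{6}$$

It therefore suffices to bound the volume of the definable set $E$ of all $y$ that admit a polynomial curve of degree at most $r$ satisfying (6).

Choose such a curve $\gamma_y$ definably. Its coefficients are $C^1$ in $y$ on an open set $E'\subset E$ of full measure. For $y\in E'$, the determinant $G_y(s)=\det D_y\gamma_y(s)$ is a polynomial in $s$ of degree at most $rd$, and $G_y(1)=1$. Equivalence of norms on these polynomials gives $\int_0^\tau|G_y(s)|\,ds\ge c$.

Fix $s\in[0,\tau]$. The map $y\mapsto\gamma_y(s)$ takes values in $L$, and its fibers have at most $\kappa$ components. Points with $G_y(s)\ne0$ are isolated in their fibers, so the area formula gives $\int_{E'}|G_y(s)|\,dy\le\kappa|L|$. Integrating over $s$ yields $c|E|\le\tau\kappa|L|$. □

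Now fix the piece $S_i$ of Assumption 4, and suppose that it is not a point. Put

$$L_t=\{x\in S_i:f(x)\le f^*+t\},\qquad V(t)=|L_t|.$$

The next lemma constructs a short chain of large boxes that descends through these level sets.

**Lemma 3.** *Let Assumptions 1, 3 and 4 hold, and fix $\eta>0$. There is a degree $r$ with the following property. For all large $T=4^J$, with $N=\lceil T^\eta\rceil$, there are rational boxes $B_{j,k}$ of degree $r$, for $0\le j\le J$ and $1\le k\le N$, such that*

$$B_{j,k}\subset L_{2^{-j}},\qquad|B_{j,k}|\ge V(8\cdot2^{-j})/\sqrt N. \tag{7}$$

*In lexicographic order, each box after the first has at least half of its volume in its predecessor.*

*Proof.* Take $r$ from Lemma 2(b) with $\epsilon=\eta/(2A)$. Let $\mu(t)$ be the supremum of the volumes of the boxes of degree $r$ in $L_t$. This function is definable and nondecreasing. By Assumption 4,

$$\mu(t)\ge ct^{\eta/2}V(t)\ge ct^{A+\eta/2},\qquad0<t\le8. \tag{8}$$

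The definable function $\mu(2t)/\mu(t)$ has a limit in $[1,\infty]$ as $t\downarrow0$. An infinite limit would make $\mu(2^{-j})$ decay faster than every geometric sequence, contrary to (8). The ratio is therefore bounded, and

$$\mu(t/2)\ge c\mu(8t)\ge cN^{-1/4}V(8t),\qquad T^{-1/2}\le t\le1. \tag{9}$$

Choose definably a box $B(s)\subset L_s$ with $|B(s)|\ge\mu(s)/2$. Its coefficients are continuous on some interval $(0,s_0]$. Redefine $B(s)=B(s_0)$ for $s>s_0$. Then $|B(s)|\ge c\mu(s)$ for all $s$, and the indicator of $B(s)$ varies continuously in $L^1$.

Fix $t=2^{-j}$ with $0\le j\le J$. By (9), the boxes $B(s)$ with $s\in[t/2,t]$ have volume at least $v=cN^{-1/4}V(8t)$. They all lie in $L_t$. For each $x$, the set $\{s:x\in B(s)\}$ has at most $\kappa$ components. Consequently, every decreasing sequence $s_1,s_2,\dots$ in $[t/2,t]$ satisfies

$$\sum_k|B(s_k)\,\triangle\,B(s_{k+1})|\le2\kappa V(t).$$

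Start at $s=t$ and decrease $s$. Record a new box whenever the symmetric difference from the previous one reaches volume $v/4$, and also on arrival at $t/2$. This takes at most $1+8\kappa V(t)/v\le CN^{1/4}$ steps. For large $T$, we can repeat $B(t/2)$ to obtain exactly $N$ boxes.

Join these sequences for $j=0,\dots,J$. Each box has at least three quarters of its volume in its predecessor, and the volume bound in (7) holds with room to spare. Shrinking each box slightly and perturbing its coefficients makes it rational while preserving the stated properties. □

**Theorem 1.** *Let the list of CSOS contain all box searches, and let Assumptions 1 to 4 hold. Then, for every $\epsilon>0$,*

$$\mathbb ER_n=O(n^{1/2+\epsilon}).$$

*With probability one, $R_n=O(n^{1/2+\epsilon})$ and $|\hat f_n^*-f^*|=O(n^{-1/2+\epsilon})$.*

*Proof.* If $S_i$ is a point, its search has zero regret and Lemma 1 applies directly. Otherwise, fix a rational $\eta>0$ and take $r$ from Lemma 3. We show that the corresponding box search is $CN^7$-efficient for large $T$. Stage $j$ uses at least $4^j$ observations, so only the stages $j\le J$ matter.

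We maintain two properties at the start of round $k$ of stage $j$, where $t=2^{-j}$:

$$|B_{j,k}\cap U|\ge|B_{j,k}|/2,\qquad|U|\le C_0V(8t). \tag{10}$$

Here $C_0$ is the larger of $|S_i|/V(8)$ and the constant of Lemma 2(c), so (10) holds initially. By (7), property (10) implies $|B_{j,k}|\ge|U|/N$ and $|U|\ge T^{-C}$ for large $T$.

Condition on a history for which (10) holds, and consider four events in the current round.

1. *Some center lies in $B_{j,k}$.* This fails with probability at most $e^{-N/2}$.

2. *Every box $B$ of degree $r$ with $|(B\cap U)\setminus L_{4t}|\ge|U|/(4N)$ contains a center outside $L_{4t}$.* These boxes form a semialgebraic family and so have finite VC dimension. Removing a fixed set from each does not increase that dimension. The $\varepsilon$-net theorem [11], with $N^2$ points and $\varepsilon=1/(4N)$, bounds the failure probability by $CN^Ce^{-cN}$.

3. *For every center and every $s\in\{4,2,1,\dots,t\}$, the sampling ball of the center lies entirely in $L_s$ or entirely in $S_i\setminus L_s$.* By Lemma 2(a), applied to both sets, this fails with probability at most $T^C2^{-T}$.

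4. *Every average computed at precision $s$ is within $s/2$ of its mean.* One observation has variance at most $\sigma^2+H^2$. Chebyshev's inequality bounds the failure probability by $C(J+1)/N^2$.

Suppose that all four events occur. The ball of a center in $L_t$ lies in $L_t$, so its average at precision $s$ is at most $f^*+3s/2$. Every average is at least $f^*-s/2$. Hence no center in $L_t$ is rejected, and event 1 provides such a center.

A center that survives precision $s$ therefore has an average of at most $f^*+7s/2$, and a mean of at most $f^*+4s$. By event 3, its whole ball lies in $L_{4s}$. In particular, all centers outside $L_{4t}$ are rejected.

The box $B_{j,k}$ satisfies (3) and contains no rejected center, so it is retained. By event 2 and (3), every retained box satisfies

$$|B\cap L_{4t}|\ge\frac{|B|}2-\frac{|U|}{4N}\ge\frac{|B|}4 .$$

Lemma 2(c) shows that the new region has volume at most $C_0V(4t)$. Since it also contains $B_{j,k}$, property (10) holds in the next round, including when a new stage begins.

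There are $N(J+1)$ rounds, so the total failure probability tends to zero. Outside the failure event, each observation at precision $s<1$ has regret at most $8s$. A round of stage $j$ thus costs at most

$$N^6\Big(H+\sum_{l=1}^j8\cdot2^l\Big)\le CN^62^j .$$

If observation $m$ belongs to stage $j$, then $m\ge4^{j-1}$. For $m\le T$ we obtain

$$R_m\le CN^72^j\le CN^7(mT)^{1/4}.$$

Lemma 1 now bounds the expected regret of every sufficiently late epoch by $CT^{1/2+28\eta}$. The epoch containing observation $n$ has length at most $4n$. Summing over epochs, with $\eta$ small, proves the bound on $\mathbb ER_n$.

For the almost sure bounds, work along $n=2^j$. Apply Markov's inequality to the nondecreasing sequence $R_n$, using the bound on $\mathbb ER_n$ with $\epsilon/2$. Apply Kolmogorov's inequality to $\sum_{k\le n}Z_k$. The Borel–Cantelli lemma completes the proof. □

## 4. The Case of a Semialgebraic Objective

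We now remove the $\epsilon$ from Theorem 1 for objectives described by finitely many unknown real numbers. We call a set *subanalytic* if it is definable in the structure generated by analytic functions restricted to compact cubes. This is the global sense of the term, and it includes the semialgebraic sets.

A *model* is a subanalytic family $\{f_\theta:\theta\in\Theta\}$ of continuous functions on $S$. We assume neither identifiability nor continuity in $\theta$.

For a continuous function $h$ with minimum $h^*$, and $0<t\le1$, define

$$w_{h,t}=t+h-h^*,\qquad\|u\|_{h,t}=\max_S\frac{|u|}{w_{h,t}} .$$

The weight reflects the cost of information. A discrepancy of order $w$ can be detected with about $w^{-2}$ observations, each costing at most about $w$. The total cost is then of order at most $1/t$, wherever the discrepancy lies.

Suppose that $\|u-h\|_{h,t}\le\delta\le1/4$. Evaluating at a minimizer of $h$ gives $u^*\le h^*+\delta t$, while $u\ge h-\delta w_{h,t}\ge h^*-\delta t$. It follows that

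$$\tfrac12w_{h,t}\le w_{u,t}\le2w_{h,t}. \tag{11}$$

**Definition 2.** *A class $\mathcal F$ of continuous functions is doubling if there are $\delta\in(0,1/4]$ and $D<\infty$ with the following property. For all $h\in\mathcal F$ and $t\in(0,1]$, the set $\{u\in\mathcal F:\|u-h\|_{h,t}\le\delta\}$ contains at most $D$ functions whose pairwise distances in this norm exceed $\delta/40$.*

This is a weighted form of Le Cam's local dimension condition [18]. A model need not be doubling, but we show that it always splits into countably many doubling classes. The proof uses volume asymptotics of the kind familiar from singular learning theory [27]. We need two published facts.

- The volume of the members of a bounded subanalytic family is a polynomial in finitely many subanalytic functions of the parameters and their logarithms [8].
- A subanalytic function is given piecewise by finitely many expressions in restricted analytic functions, field operations and roots [26].

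The second fact has the following consequence for a subanalytic function of $(t,\delta)$. There is one integer $q$ such that, for each fixed $\delta$, the function is a convergent Laurent series in $t^{1/q}$ for small $t>0$.

**Lemma 4.** *Every model is a countable union of doubling classes.*

*Proof.* We use induction on $\dim\Theta$. Dimension zero is trivial. By cell decomposition [25] and a definable change of parameters, we may take $\Theta=(0,1)^\nu$.

Let $\Theta_0$ consist of the $\theta$ for which $\{\theta':\|f_{\theta'}-f_\theta\|_\infty<\epsilon\}$ has empty interior for some $\epsilon>0$. The set $\Theta_0$ is definable. A definable set with empty interior is null. Since $C(S)$ is separable, countably many of these null sets cover $\Theta_0$. Thus $\dim\Theta_0<\nu$, and the induction hypothesis applies to $\Theta_0$.

Fix $\theta\notin\Theta_0$. For $t,\delta\in(0,1]$, put

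$$V_\theta(t,\delta)=\big|\{\theta':\|f_{\theta'}-f_\theta\|_{f_\theta,t}\le\delta\}\big| .$$

The set being measured contains $\{\theta':\|f_{\theta'}-f_\theta\|_\infty\le\delta t\}$. The supremum of the sides of cubes in this smaller set is a positive, nondecreasing subanalytic function of $\delta t$. Hence $V_\theta(t,\delta)\ge c(\delta t)^M$, where $c$ and $M$ depend on $\theta$.

By the two facts above, for each $\delta$ the ratio of $V_\theta(t,\delta)$ to

$$\omega_{a,b}(t)=t^a\log^b(2/t)$$

is bounded above and away from zero on $(0,1]$, for some $a\in q^{-1}\mathbb Z\cap[0,M]$ and some integer $b\ge0$. Both $q$ and an upper bound on $b$ are independent of $\delta$. Only finitely many orders of growth can therefore occur. Since $V_\theta$ is monotone in $\delta$, the order is the same for all sufficiently small $\delta$.

Consequently, there are rational $a$, $b$, $C$ and $\delta\le1/4$ such that

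$$V_\theta(t,\delta/160)\ge\omega_{a,b}(t)/C,\qquad V_\theta(t,2\delta)\le C\omega_{a,b}(t)\qquad(0<t\le1). \tag{12}$$

Group the parameters $\theta$ by this quadruple. There are countably many groups.

Take $h,u_1,\dots,u_m$ from one group, with $\|u_i-h\|_{h,t}\le\delta$ and with pairwise distances between the $u_i$ above $\delta/40$. By (11), $\|f_{\theta'}-u_i\|_{u_i,t}\le\delta/160$ implies $\|f_{\theta'}-u_i\|_{h,t}\le\delta/80$. The $m$ parameter sets defined by the first of these inequalities are therefore disjoint. They all lie in $\{\theta':\|f_{\theta'}-h\|_{h,t}\le2\delta\}$. Comparing volumes through (12) gives $m\le C^2$. □

Let $\lambda=K^{-1}\sum_i\lambda_i$. For a relatively open ball $B$ of $S$, write $u(B)$ for the $\lambda$-average of $u$ over $B$. The next search compares observed and predicted ball averages, so pooling single observations causes no bias.

**Model Search**

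The parameters are a doubling class $\mathcal F$, an initial function $h_0\in\mathcal F$, and an integer $N\ge4$. The horizon is $T=4^J$. In stage $j=0,1,\dots$, put $t=2^{-j}$, $w=w_{h_j,t}$ and $\|\cdot\|=\|\cdot\|_{h_j,t}$.

**Step 1:** Choose a maximal subset $\mathcal N$ of $\{u\in\mathcal F:\|u-h_j\|\le\delta\}$ whose pairwise distances exceed $\delta/40$.

**Step 2:** For each pair of distinct $u,u'\in\mathcal N$, choose a ball on which $u-u'$ has constant sign, $|u-u'|\ge\frac12\|u-u'\|w$, and $\sup w\le2\inf w$. Add one ball on which $w\le2t$. These balls exist by continuity.

**Step 3:** In each chosen ball $B$, observe once at each of

$$m_B=\big\lceil N2^{(J-j)/2}/w(B)^2\big\rceil$$

independent points drawn from $\lambda$ conditioned on $B$. Let $\hat f(B)$ be the average.

**Step 4:** Let $h_{j+1}$ minimize $\max_B|u(B)-\hat f(B)|/w(B)$ over $u\in\mathcal N$.

Given countably many models, we split them by Lemma 4. For each resulting class, we let $h_0$ range over a countable subset that is dense in the uniform norm, and we let $N$ range over the integers $N\ge4$. This produces countably many model searches. They can share one list with the box searches.

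**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the list of CSOS contain the model searches for a countable collection of models. If $f$ belongs to any of these models, then*

$$\mathbb ER_n=O(\sqrt n),\qquad\mathbb E|\hat f_n^*-f^*|=O(n^{-1/2}),\qquad\mathbb Ef(x_n^*)-f^*=O(n^{-1/2}).$$

*Proof.* Choose a listed class $\mathcal F$ containing $f$, and a listed $h_0$ with $\|f-h_0\|_\infty\le\delta$. Put $\epsilon=\delta/40$. Each stage uses at most $D^2$ balls. Consider the event that

$$|\hat f(B)-f(B)|\le\epsilon\,w(B) \tag{13}$$

for every ball of every stage $j\le J$. By Chebyshev's inequality, it fails with probability at most

$$\sum_{j=0}^J\frac{D^2(\sigma^2+H^2)}{\epsilon^2N2^{(J-j)/2}} .$$

Fix $N$, independently of $J$, so that this sum is at most $1/4$.

On this event we show by induction that $\|f-h_j\|_{h_j,2^{-j}}\le\delta$. This holds for $j=0$. If it holds in stage $j$, then maximality gives $u\in\mathcal N$ with $\|u-f\|\le\epsilon$. By (13), the criterion in Step 4 is at most $2\epsilon$ at $u$, and hence also at $h_{j+1}$.

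Thus $|h_{j+1}(B)-u(B)|\le4\epsilon w(B)$ for every chosen ball. If $h_{j+1}\ne u$, the ball assigned to this pair gives $\|h_{j+1}-u\|\le8\epsilon$. In either case, $\|f-h_{j+1}\|\le9\epsilon$. By (11), $w_{h_{j+1},t/2}\ge w/4$, so

$$\|f-h_{j+1}\|_{h_{j+1},t/2}\le36\epsilon\le\delta .$$

This completes the induction.

Applying (11) to $f$ gives $f-f^*\le2w$ and $w\le2(1+H)$. Each observation in $B$ therefore has regret at most $4w(B)$. Since $w(B)\ge t$, stage $j$ costs at most

$$4D^2\Big(N2^{(J-j)/2}2^j+2(1+H)\Big)\le C2^{(J+j)/2}.$$

The added ball receives at least $4^j$ observations when $j\le J$. If observation $m\le T$ belongs to stage $j$, it follows that $j\le J$ and $m\ge4^{j-1}$. Hence

$$R_m\le C2^{(J+j)/2}\le C(mT)^{1/4}.$$

One fixed search is therefore $C$-efficient at every horizon. Lemma 1, summation over epochs, and (2) complete the proof. □

**Corollary 1.** *Let $S$ be semialgebraic and satisfy Assumption 1. A single algorithm attains the three bounds of Theorem 2 for every continuous semialgebraic $f$ on $S$ and all noise satisfying Assumption 2. The same algorithm satisfies Theorem 1.*

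*Proof.* Fix a Boolean combination of polynomial inequalities with given degrees and free coefficients. By the Tarski–Seidenberg theorem, the coefficients for which it describes the graph of a continuous function on $S$ form a semialgebraic set. This defines a model. There are countably many such models, and together they contain every continuous semialgebraic function on $S$. List their model searches together with all box searches. □

The order $\sqrt n$ cannot be improved, even when the constants may depend on the objective.

**Theorem 3.** *Let $S=[0,1]$, and let the observations be Bernoulli with mean $f_\theta(x)=\frac14+\frac12|x-\theta|$. For every algorithm and almost every $\theta\in[0,1]$,*

$$\limsup_{n\to\infty}\ \mathbb E_\theta R_n/\sqrt n>0 .$$

*Proof.* Suppose not. By Egorov's theorem and (2), $\sqrt n\,\mathbb E_\theta|x_n^*-\theta|\to0$ uniformly on a set of positive measure. By the Steinhaus theorem, for all large $n$ this set contains two points at distance $\Delta=1/(2\sqrt n)$.

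For large $n$, under either parameter, $x_n^*$ is at distance less than $\Delta/2$ from that parameter with probability at least $3/4$. The two laws of $x_n^*$ are thus at total variation distance at least $1/2$.

On the other hand, each observation contributes at most $4\Delta^2/3$ to the relative entropy, for a total of at most $1/3$. Pinsker's inequality bounds the distance by $1/\sqrt6<1/2$, a contradiction. □

## 5. Examples

**A curved valley.** On $S=[-2,2]^d$ with $d\ge2$, take an integer $k\ge2$ and let

$$f(x)=\big|\,\|x\|_2-1\,\big|+\|x-e_1\|_2^k .$$

This Lipschitz function has the unique minimizer $e_1$. Its level set at height $t$ is a spherical patch with thickness of order $t$ and radius of order $t^{1/k}$. Its near-optimality dimension in the Euclidean metric is $z=(d-1)(1-1/k)$.

The zooming bounds of [5, 16] for this metric have regret exponent $(z+1)/(z+2)$. For $d=11$ and $k=5$ this is $9/10$. Corollary 1 gives $1/2$ for all $d$ and $k$, and continues to do so after any unknown continuous semialgebraic change of variables.

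**A finite simulation.** Suppose that the $S_i$ are semialgebraic. Suppose also that the output is bounded and is computed from $x$ and finitely many uniform random numbers, using a bounded number of arithmetic operations and comparisons. The expectation $f$ is then tame by [8, 26]. Theorem 1 applies whenever $f$ is Hölder continuous, even if the sample functions are discontinuous.

**A hidden constraint.** Suppose that the simulator returns a fixed penalty outside an unknown semialgebraic region, and that the $S_i$ and the resulting bounded objective are semialgebraic. Assumption 4 then holds as soon as all level sets above $f^*$ have positive measure in some fixed $S_i$. Indeed, the supremum of the sides of their inscribed cubes is a positive semialgebraic function of $t$, and so is bounded below by a power of $t$. Theorem 1 therefore covers optima at the edge of an unknown discontinuity.

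These results count simulation runs only. They do not make the algorithms computationally practical, and the constants can be very large. They show that single observations can attain the optimal order, but not that replications must do worse. We do not know whether the $\epsilon$ in Theorem 1 can be removed for all tame objectives.
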